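\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sign}{\operatorname{sign}}

\title{One Extra Neuron Destabilizes Every Non-global Minimum\\ of Shallow ReLU Networks No Wider than an Orthonormal Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

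\begin{document}
\maketitle

\begin{abstract}
We consider a student network $\bx\mapsto\sum_{i=1}^n\max\{0,\bw_i\cdot\bx\}$ fitted, under the Gaussian population squared loss, to a teacher with $k\ge n$ orthonormal neurons. Safran, Yehudai and Shamir showed that a non-global minimum can be turned into a saddle point by splitting one neuron, provided that $\sum_i\norm{\bw_i}\le k$ at that minimum. They supported this hypothesis by experiments. We prove their conclusion without the hypothesis, for all $n\le k$ and at every critical point of positive loss. The result comes with a dimension-free bound on the negative curvature created by the split, and it extends to approximate critical points and to nearly orthonormal teachers. For all sufficiently large $k$ we also prove that the hypothesis itself always holds, which gives the optimal dependence on $k$ in the curvature bound.
\end{abstract}

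\section{Introduction}

A few additional neurons can make a neural network much easier to train. A standard model for this phenomenon is the student-teacher objective
\begin{equation}\label{eq:F}
F(\bw)=F(\bw_1,\ldots,\bw_n)=\frac12\,\E_{\bx\sim\mathcal N(0,I_d)}\left[\Big(\sum_{i=1}^n[\bw_i\cdot\bx]_+-\sum_{l=1}^k[\bv_l\cdot\bx]_+\Big)^2\right],
\end{equation}
with orthonormal $\bv_1,\ldots,\bv_k$. Safran and Shamir \cite{SS} proved that $F$ has non-global minima when $6\le n=k\le20$, and observed that gradient descent finds far fewer of them once one or two neurons are added.

Safran, Yehudai and Shamir \cite{SYS} proposed a geometric explanation. Replacing a neuron $\bw_i$ by the pair $\alpha\bw_i,(1-\alpha)\bw_i$ leaves the network function unchanged, but may open a direction of descent. Their Theorem~8 says that this happens, for some $i$, at each non-global minimum with $n\le k$ that satisfies
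\begin{equation}\label{eq:normsum}
\sum_{i=1}^n\norm{\bw_i}\le k .
\end{equation}
All the minima in their experiments satisfied \eqref{eq:normsum}, typically by a small margin, but the bound they proved for the sum is $kn$. Their theorem therefore leaves a question open:
\begin{quote}
\emph{Can a student that is no wider than its teacher have a non-global minimum which survives every split of a neuron?}
\end{quote}
We show that it cannot. Our results are the following.
\begin{itemize}
\item For all $n\le k\le d$, every local minimum or critical point of positive loss has a neuron whose split is a strict saddle point (Theorem~\ref{thm:main}). No condition on the norms is needed. The negative curvature, suitably normalized, is at least $F(\bw)/(20k^2)$.
\item The result is stable. A point with a small gradient and little negative curvature under splitting has small loss (Theorem~\ref{thm:approx}). The saddle property persists when each teacher neuron is perturbed by $ck^{-3}$, and so it holds for random teachers in dimension polynomial in $k$ (Theorem~\ref{thm:perturbed}).
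\item If $k$ exceeds an absolute constant, then \eqref{eq:normsum} holds at every critical point with $n\le k$, strictly unless the loss is zero (Theorem~\ref{thm:norm}). This improves the curvature bound to the optimal order $F(\bw)/k$ (Corollary~\ref{cor:sharp}). For arbitrary $n$ and $k$, we replace the bound $kn$ by $k+1.08$ (Proposition~\ref{prop:norm}).
\end{itemize}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:split} presents the results on splitting, and Section~\ref{sec:norm} those on the sum of the norms. Complete proofs are in the appendices.

\subsection{Related Work}

\textbf{Splitting neurons.} The embedding of critical points into a wider network by duplicating a neuron goes back to Fukumizu and Amari \cite{FA}. Its second-order effect is governed by one matrix per neuron, called the splitting matrix in \cite{LWW}. Ding, Li and Sun \cite{DLS} classify the embedded points for smooth activations according to the definiteness of this matrix. These criteria take the signature of the matrix as an input. Our task is to prove that a negative eigenvalue is always present.

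\textbf{Non-global minima of \eqref{eq:F}.} The closest result is \cite[Theorem~8]{SYS}. We take from its proof the Hessian at a split point and the idea of testing the splitting matrix through its trace. Arjevani and Field \cite{AF1,AF2} construct symmetric families of minima and prove that adding neurons turns several of these families into saddles. Huang, Loureiro and Sarao Mannelli \cite{HLS} describe families of minima in high dimension and report their destabilization by over-parameterization. Li, Li, Wu and Wang \cite{LLWW} analyze the landscape with two neurons. As far as we know, no earlier result covers all the minima for general $k$, or proves \eqref{eq:normsum}.

\textbf{Other teachers and architectures.} Zhou, Ge and Jin \cite{ZGJ} prove local convergence of over-parameterized students with the absolute value activation, which amounts to a ReLU network with a free linear term. We use their separation of the ReLU into an even part and a linear part. Zimmermann, Grillo, Balakin and Loho \cite{ZGBL} show that a free linear term removes spurious minima for planar teachers, when the output weights are positive and $n\ge k$. Without that term, they give a planar teacher with three neurons which has spurious minima at every width $n\ge3$. In \eqref{eq:F} the linear part is not free, and controlling it is the main difficulty in our proofs.

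\section{Preliminaries}\label{sec:prelim}

\textbf{Terminology and Notation.} A point $\bw=(\bw_1,\ldots,\bw_n)$ is \emph{regular} if no $\bw_i$ is zero. A \emph{critical point} is a regular point where $\nabla F=0$. It is a \emph{strict saddle} if its Hessian has eigenvalues of both signs. We write $\bw(\alpha,i)$ for the point with $n+1$ neurons in which $\bw_i$ is replaced by $\alpha\bw_i,(1-\alpha)\bw_i$, and $\theta_{\bu,\bv}$ for the angle between two vectors. At a regular point we set
\[
a_i=\norm{\bw_i},\quad \bu_i=\frac{\bw_i}{a_i},\quad t_{ij}=\bu_i\cdot\bu_j,\quad M=\sum_ia_i,\quad \Delta=M-k,\quad \mm=\sum_i\bw_i,\quad \br=\mm-\sum_l\bv_l .
\]
The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

\textbf{Setting.} The teacher vectors $\bv_1,\ldots,\bv_k\in\mathbb R^d$ are orthonormal, except in Theorem~\ref{thm:perturbed}. For $n=k$, the non-global minima are exactly the local minima of positive loss. For $n<k$, the loss is positive everywhere.

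\textbf{Basic Properties of the Objective Function.} The following facts hold for any nonzero teacher vectors; see \cite[Section~4.1.1]{SS} and \cite[Lemma~1]{SYS}. The objective is twice continuously differentiable at regular points. With
\[
s_i=\sum_{j}a_j\sin\theta_{\bw_i,\bw_j}-\sum_l\norm{\bv_l}\sin\theta_{\bw_i,\bv_l},
\]
its gradient is given by
\begin{equation}\label{eq:grad}
\bg_i:=2\pi\nabla_{\bw_i}F=s_i\bu_i+\frac\pi2\br+\sum_j\arcsin(t_{ij})\bw_j-\sum_l\arcsin(\cos\theta_{\bw_i,\bv_l})\bv_l .
\end{equation}
The off-diagonal blocks of the Hessian are $\E[\mathbf 1_{\bw_i\cdot\bx>0}\mathbf 1_{\bw_j\cdot\bx>0}\,\bx\bx^\top]$. They are smooth in $(\bw_i,\bw_j)$ where the two vectors are linearly independent. The diagonal blocks are $\frac12I+H_i'$, where the \emph{splitting matrix} $H_i'$ is
\[
H_i'=\sum_{j\ne i}h(\bw_i,\bw_j)-\sum_lh(\bw_i,\bv_l),\qquad
h(\bw_i,\bv)=\frac{\norm{\bv}\sin\theta_{\bw_i,\bv}}{2\pi a_i}\big(I-\bu_i\bu_i^\top+\bn\bn^\top\big).
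\]
Here $\bn$ is the normalized component of $\bv$ orthogonal to $\bu_i$, and $h=0$ if that component vanishes. We measure instability under splitting by
\[
\Lambda(\bw)=\max_i\big(-a_i\lambda_{\min}(H_i')\big).
\]
Since $H_i'\bu_i=0$ and $\operatorname{tr}H_i'=ds_i/(2\pi a_i)$, we have
\begin{equation}\label{eq:trace}
\Lambda(\bw)\ge0\qquad\text{and}\qquad s_i\ge-2\pi\Lambda(\bw)\ \text{ for all }i.
\end{equation}

\section{Effects of Splitting a Neuron on Non-global Minima}\label{sec:split}

The results of this section are proved in Appendix~\ref{app:split}.

\subsection{One Extra Neuron Always Creates a Saddle Point}

Our main result removes the hypothesis \eqref{eq:normsum} from \cite[Theorem~8]{SYS} and makes the conclusion quantitative.

\begin{theorem}\label{thm:main}
Let $1\le n\le k\le d$, and let $\bw$ be a local minimum or a critical point of \eqref{eq:F} with $F(\bw)>0$. Then $\bw$ is regular and
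\[
\Lambda(\bw)\ge\frac{F(\bw)}{20k^2}.
\]
There is an index $i$ such that, for every $\alpha\in(0,1)$, the point $\bw(\alpha,i)$ is a strict saddle with
\[
\lambda_{\min}\big(\nabla^2F(\bw(\alpha,i))\big)\le-\frac{F(\bw)}{40k^2\,\alpha(1-\alpha)\norm{\bw_i}},
\]
and neither $\bw(0,i)$ nor $\bw(1,i)$ is a local minimum.
\end{theorem}

To see the idea, suppose that every $s_i$ is nonnegative at a critical point. The argument of \cite{SYS} shows that then $M>k$, unless the loss is zero. We show that the same supposition forces $M\le k$. Thus \eqref{eq:normsum} is only needed at points that are stable under splitting, and there it follows from the stability.

The obstacle to bounding $M$ is the term $\frac\pi2\br$ in \eqref{eq:grad}, which comes from the linear part of the ReLU. If $\norm{\mm}^2\ge k$, it has a favorable sign. Otherwise, we pair the gradient with the vectors $a_i(\bu_i-\mm/M)$. These sum to zero, so $\br$ drops out. For the same reason they span at most $n-1$ dimensions, and a projection argument then gives $M^2/k-1\le n-1$.

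Like the original theorem, Theorem~\ref{thm:main} concerns points with $n\le k$ and provides one neuron to split. It does not exclude minima that first appear at larger widths. Nor does it assert that every neuron can be used, as was the case in the experiments of \cite{SYS}.

\subsection{Approximate Critical Points}

Gradient methods reach critical points only approximately. The proof tolerates this, and it needs no lower bound on the norms of the neurons or on the angles between them.

\begin{theorem}\label{thm:approx}
Let $n\le k$, $k\ge2$ and $0\le\delta\le\frac1{2\pi}$. If $\bw$ is regular, $\max_i\norm{\nabla_{\bw_i}F(\bw)}\le\delta$ and $\Lambda(\bw)\le\delta$, then $F(\bw)\le20k^2\delta$.
\end{theorem}

\subsection{Nearly Orthonormal Teachers}

Orthonormal teachers serve in \cite{SYS} as a model of random teachers in high dimension, and the extension to other teachers is left there as a conjecture. We obtain it in an explicit neighborhood of the orthonormal case.

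\begin{theorem}\label{thm:perturbed}
There is an absolute constant $c>0$ with the following property. Let $\bv_1,\ldots,\bv_k$ be orthonormal, let $\norm{\tilde\bv_l-\bv_l}\le ck^{-3}$ for all $l$, and let $\tilde F$ be the objective with teacher $\tilde\bv$. If $n\le k$ and $\bw$ is a local minimum or a critical point of $\tilde F$ with $\tilde F(\bw)>0$, then $\bw$ is regular. Moreover, for some $i$, the point $\bw(\alpha,i)$ is a strict saddle of $\tilde F$ for all $\alpha\in(0,1)$ and is not a local minimum for $\alpha\in\{0,1\}$.
\end{theorem}

If the $\tilde\bv_l$ are independent and uniform on the unit sphere, the matrix they form has singular values $1+O(\sqrt{k/d})$ with probability at least $1-2e^{-k}$ \cite[Theorem~5.58]{V}. Taking the $\bv_l$ to be the columns of its polar factor, we see that the theorem applies with this probability once $d\ge Ck^7$, for an absolute constant $C$.

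\section{The Sum of the Norms at Critical Points}\label{sec:norm}

Theorem~\ref{thm:main} does not decide whether \eqref{eq:normsum} is true. We now show that it is, for all but finitely many $k$. The results of this section are proved in Appendix~\ref{app:norm}.

\begin{theorem}\label{thm:norm}
There is an absolute constant $k_0\ge2$ such that, for $k\ge k_0$ and $n\le k\le d$, every local minimum and every critical point of \eqref{eq:F} satisfies $\sum_i\norm{\bw_i}\le k$. Equality holds only if $F(\bw)=0$.
\end{theorem}

The proof first shows that a critical point with $M\ge k$ must be close to the teacher, up to reordering and reversing neurons. Configurations of this kind include known minima: the families of types II and A in \cite{AF1} have one reversed neuron and $k$ reversed neurons, respectively. A third-order expansion shows that $M\ge k$ allows only $o(k)$ reversed neurons. The gradient equations of those neurons then show that there are none. We do not compute $k_0$, and \eqref{eq:normsum} remains open for $k<k_0$.

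\begin{corollary}\label{cor:sharp}
For $k\ge k_0$ and $n\le k$, every critical point satisfies $\Lambda(\bw)\ge F(\bw)/(9k)$. Hence $\Lambda(\bw)\gtrsim F(\bw)/k$ for all $k$ and $n\le k$. In this statement, $1/k$ cannot be replaced by a function of $k$ of larger order.
\end{corollary}

Up to an additive constant, \eqref{eq:normsum} holds at every width. The next bound improves \cite[Proposition~1]{SYS}.

\begin{proposition}\label{prop:norm}
For all $n,k\ge1$, every local minimum and every critical point of \eqref{eq:F} satisfies
\[
\sum_i\norm{\bw_i}\le\sqrt{k^2+(\pi-1)k}<k+1.08 .
\]
\end{proposition}

\appendix
\section*{Appendices}

\section{Basic Identities}\label{app:basic}

On $[-1,1]$ define
\[
B(t)=t\arcsin t,\qquad D(t)=1-\sqrt{1-t^2},\qquad P(t)=B(t)-D(t),
\]
and let $\kappa=P(1)=\frac\pi2-1$. Since $P'=\arcsin$, we have $P(t)=\sum_pc_pt^p$, summed over even $p\ge2$, with $c_2=\frac12$ and all $c_p>0$. The coefficients of $B$ and $D$ are $pc_p$ and $(p-1)c_p$. For unit vectors $\bu,\bz$ with $\bu\cdot\bz=t$, the standard Gaussian formulas (see \cite{CS}) read
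\begin{equation}\label{eq:kernels}
\begin{gathered}
\E[\sign(\bu\cdot\bx)\sign(\bz\cdot\bx)]=\tfrac2\pi\arcsin t,\qquad
\E\big[|\bu\cdot\bx||\bz\cdot\bx|\big]=\tfrac2\pi(1+P(t)),\\
2\pi\,\E\big[[\bu\cdot\bx]_+[\bz\cdot\bx]_+\big]=1+P(t)+\tfrac\pi2t .
\end{gathered}
\end{equation}
Put $Q=\sum_ia_i^2$ and $\eta_i=a_i-1$. For $\Phi\in\{B,D,P\}$, let
\[
\omega_\Phi(\bu)=\Phi(1)-\sum_l\Phi(\bu\cdot\bv_l),\qquad
E_\Phi=\Phi(1)\big(\norm{\eta}^2+k-n\big)+\sum_{i\ne j}a_ia_j\Phi(t_{ij})+\sum_ia_i\omega_\Phi(\bu_i).
\]
These expressions are linear in $\Phi$. If $n\le k$ and $\Phi(t)=t^p$ with $p\ge2$ even, each summand of $E_\Phi$ is nonnegative, because $\sum_l(\bu\cdot\bv_l)^2\le1$ for a unit vector $\bu$. The same therefore holds for $B,D,P$, and $0\le E_P\le E_D$.

\begin{lemma}\label{lem:id}
At a regular point with $n\le k$,
\begin{align}
\sum_ia_is_i&=(M-1)\Delta-E_D,\label{eq:sums}\\
\sum_i\bw_i\cdot\bg_i&=\tfrac\pi2\,\mm\cdot\br+(M+\kappa)\Delta+E_P\ \ge\ \tfrac\pi2\,\mm\cdot\br+\sum_ia_is_i+\tfrac\pi2(Q-M),\label{eq:radial}\\
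\tfrac\pi2\norm{\br}^2\le4\pi F&\le3\Delta^2+6E_P+\tfrac4\pi\norm{\bg_1}^2,\label{eq:loss}\\
\min_is_i&\le(1-\tfrac1k)\Delta.\label{eq:longest}
\end{align}
\end{lemma}

\begin{proof}
Since $Q-M=\norm\eta^2+k-n+\Delta$, separating the diagonal terms gives
\[
\sum_{i,j}a_ia_j\Phi(t_{ij})-\sum_{i,l}a_i\Phi(\bu_i\cdot\bv_l)=\Phi(1)\Delta+E_\Phi\ge\Phi(1)(Q-M).
\]
With $\Phi=D$ and $\sin\theta=1-D(\cos\theta)$, this gives \eqref{eq:sums}. With $\Phi=B$ and \eqref{eq:grad}, it gives $\sum_i\bw_i\cdot\bg_i=\sum_ia_is_i+\frac\pi2\mm\cdot\br+\frac\pi2\Delta+E_B$, and both parts of \eqref{eq:radial} follow.

Let $R(\bx)=\sum_i|\bw_i\cdot\bx|-\sum_l|\bv_l\cdot\bx|$. The residual in \eqref{eq:F} is $\frac12(R(\bx)+\br\cdot\bx)$ and $R$ is even, so $8F=\E R^2+\norm{\br}^2$. By \eqref{eq:kernels},
\begin{equation}\label{eq:even}
\tfrac\pi2\E R^2=\Delta^2+E_P+\sum_ia_i\omega_P(\bu_i)\le\Delta^2+2E_P .
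\end{equation}
Also $\frac2\pi\bg_1=\br+\E[R(\bx)\sign(\bu_1\cdot\bx)\bx]$. By Cauchy--Schwarz, the inner product of this expectation with any unit vector is at most $(\E R^2)^{1/2}$. Hence $\frac\pi2\norm{\br}^2\le\frac4\pi\norm{\bg_1}^2+\pi\E R^2$, which proves \eqref{eq:loss}.

The last estimate is the one used in \cite{SYS}. A longest neuron has $a_i\ge M/k$, and $\sum_l\sin\theta_{\bw_i,\bv_l}=k-1+\omega_D(\bu_i)\ge k-1$. Thus $s_i\le M-M/k-(k-1)$.
\end{proof}

\begin{lemma}\label{lem:crude}
For any $n$, a regular point with $\max_i\norm{\bg_i}\le\epsilon$ satisfies $M\le\sqrt{k^2+(\pi-1)k}+\epsilon$.
\end{lemma}

\begin{proof}
Let $f$ and $f_*$ be the student and teacher functions, and put $N^2=2\pi\E f^2$ and $N_*^2=2\pi\E f_*^2$. By \eqref{eq:kernels},
\[
N^2=M^2+\sum_{i,j}a_ia_jP(t_{ij})+\tfrac\pi2\norm{\mm}^2\ge M^2,\qquad N_*^2=k^2+(\pi-1)k .
\]
By Cauchy--Schwarz and homogeneity, $N^2-NN_*\le2\pi\E[f(f-f_*)]=\sum_i\bw_i\cdot\bg_i\le\epsilon N$. So $M\le N\le N_*+\epsilon$.
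\end{proof}

\section{Proofs from Section~\ref{sec:split}}\label{app:split}

\subsection{Proof of Theorem~\ref{thm:approx}}

The next lemma is the central step.

\begin{lemma}\label{lem:key}
Let $n\le k$ and $\epsilon\ge0$. If a regular point satisfies $\norm{\bg_i}\le\epsilon$ and $s_i\ge-\epsilon$ for all $i$, then $\Delta\le8k\epsilon/\pi$.
\end{lemma}

\begin{proof}
We may assume that $\Delta>0$. By Cauchy--Schwarz, $Q\ge M^2/k>k$.

Suppose first that $\norm{\mm}^2\ge k$. Then $\mm\cdot\br\ge\norm{\mm}(\norm{\mm}-\sqrt k)\ge0$. So \eqref{eq:radial} gives $2\epsilon M\ge\frac\pi2(Q-M)\ge\frac\pi2M\Delta/k$, which suffices.

Now suppose that $\norm{\mm}^2<k$. Let $\tau=\norm{\mm}^2/M^2<k/M^2<1$ and $\bb_i=a_i(\bu_i-\mm/M)$. Then
\[
\sum_i\bb_i=0,\qquad \bb_i\cdot\bu_i\ge0,\qquad\sum_i\bb_i\cdot\bu_i=M(1-\tau),\qquad\sum_i\norm{\bb_i}\le M\sqrt{1-\tau},
\]
where the last bound is Cauchy--Schwarz. Define the random vectors
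\[
X=\sum_i\sign(\bu_i\cdot\bx)\bw_i,\qquad Y=\sum_l\sign(\bv_l\cdot\bx)\bv_l,\qquad Z=\sum_i\sign(\bu_i\cdot\bx)\bb_i .
\]
Pair \eqref{eq:grad} with $\bb_i$ and sum over $i$. The terms containing $\br$ cancel, and \eqref{eq:kernels} yields
\[
\tfrac\pi2\,\E[Z\cdot(X-Y)]=\sum_i\bb_i\cdot\bg_i-\sum_is_i\,\bb_i\cdot\bu_i\le2\epsilon M .
\]
Let $\Pi$ be the orthogonal projection onto the span of the $\bb_i$, which has rank at most $n-1$. Since $Z=\Pi Z$, we have $2Z\cdot Y-\norm Z^2\le\norm{\Pi Y}^2$. The signs in $Y$ are independent and the $\bv_l$ are orthonormal, so $\E\norm{\Pi Y}^2=\sum_l\norm{\Pi\bv_l}^2\le n-1\le k-1$. Consequently,
\begin{equation}\label{eq:upper}
\E\norm X^2-\E\norm{X-Z}^2=\E\big[2Z\cdot X-\norm Z^2\big]\le k-1+\frac{8\epsilon M}\pi .
\end{equation}
As $X-Z=\sum_ia_i\sign(\bu_i\cdot\bx)\,\mm/M$, the left side of \eqref{eq:upper} equals
\[
\frac2\pi\sum_{i,j}a_ia_j(t_{ij}-\tau)\arcsin t_{ij}.
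\]
The diagonal terms contribute $(1-\tau)Q\ge M^2/k-1$. For the other terms we use
\[
(t-\tau)\arcsin t+\tau t=t\arcsin t-\tau(\arcsin t-t)\ge0\qquad(-1\le t\le1).
\]
This is clear for $t\le0$, and for $t\ge0$ it follows from $\arcsin t-t\le\kappa t^3\le t\arcsin t$. So the off-diagonal terms contribute at least
\[
-\frac{2\tau}\pi\sum_{i\ne j}a_ia_jt_{ij}=\frac{2\tau}\pi\big(Q-\norm{\mm}^2\big)\ge0 .
\]
Now \eqref{eq:upper} gives $(M^2-k^2)/k\le8\epsilon M/\pi$. The lemma follows since $M^2-k^2\ge M\Delta$.
\end{proof}

\begin{lemma}\label{lem:defect}
Under the hypotheses of Lemma~\ref{lem:key}, if $k\ge2$ and $\epsilon\le1$, then $E_D\le5k^2\epsilon$ and $4\pi F\le40k^2\epsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:longest}, $\Delta\ge-2\epsilon$. Together with Lemmas~\ref{lem:crude} and~\ref{lem:key}, this gives $|\Delta|\le\min\{2.08,\,2.55k\epsilon\}$. Hence $\Delta^2\le3k^2\epsilon$, $M\le2.04k$ and $|M-1|\le1.54k$. By \eqref{eq:sums},
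\[
E_D\le(M-1)\Delta+\epsilon M\le3.93k^2\epsilon+2.04k\epsilon\le5k^2\epsilon .
\]
Since $E_P\le E_D$, \eqref{eq:loss} gives $4\pi F\le39k^2\epsilon+\frac4\pi\epsilon^2\le40k^2\epsilon$.
\end{proof}

By \eqref{eq:trace}, Theorem~\ref{thm:approx} follows from Lemma~\ref{lem:defect} with $\epsilon=2\pi\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bw$ be a critical point with $F(\bw)>0$. We first note that $k\ge2$. If $n=k=1$ and $\theta=\theta_{\bw_1,\bv_1}$, the component of \eqref{eq:grad} orthogonal to $\bu_1$ gives $(\pi-\theta)\sin\theta=0$. For $\theta=\pi$ we get $\bg_1=\pi\bw_1\ne0$. For $\theta=0$ we get $\bw_1=\bv_1$, so the loss is zero.

If $\Lambda(\bw)\le\frac1{2\pi}$, Theorem~\ref{thm:approx} gives $F(\bw)\le20k^2\Lambda(\bw)$. If $\Lambda(\bw)>\frac1{2\pi}$, the same inequality holds because $\E[f(f-f_*)]=0$ implies $F(\bw)\le\frac12\E f_*^2\le k^2/4$.

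The rest of the argument follows \cite[Lemmas~12 and~13 and the proof of Theorem~8]{SYS}. Let $i$ attain the maximum defining $\Lambda(\bw)$, and let $\alpha\in(0,1)$. The gradient with respect to a neuron depends only on its direction and on the residual. Splitting changes neither, so $\bw(\alpha,i)$ is critical. The block of its Hessian belonging to the two copies is
\[
\begin{pmatrix}\frac12I+\frac1\alpha H_i'&\frac12I\\[2pt] \frac12I&\frac12I+\frac1{1-\alpha}H_i'\end{pmatrix}.
\]
Let $\bz$ be a unit eigenvector for $\lambda_{\min}(H_i')$. The quadratic form of this block equals $-\Lambda(\bw)/(2\alpha(1-\alpha)a_i)$ at $(\bz,-\bz)/\sqrt2$, and $\frac12$ at $(\bu_i,0)$. This proves the claim for $\alpha\in(0,1)$. The points $\bw(0,i)$ and $\bw(1,i)$ are limits of strict saddles with the same loss, so they are not local minima.

It remains to show that a local minimum $\bw$ of positive loss is regular. The origin is not a local minimum, since $F(t\bv_1,0,\ldots,0)$ has a negative right derivative at $t=0$. Suppose that $\bw$ has both zero and nonzero neurons. Deleting the zero ones gives a regular local minimum $\bw'$ of smaller width and the same loss. By the above, some $\bw'(0,i)$ is not a local minimum. But $\bw$ is obtained from $\bw'(0,i)$ by reordering and, if needed, appending zero neurons. This is a contradiction.\qed

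\subsection{Proof of Theorem~\ref{thm:perturbed}}

A tilde marks quantities defined with the teacher $\tilde\bv$. The last two paragraphs of the preceding proof do not use orthonormality. By \eqref{eq:trace}, it therefore suffices to show that a critical point $\bw$ of $\tilde F$ with all $\tilde s_i\ge0$ has $\tilde F(\bw)=0$. The case $k=1$ is handled as above, so let $k\ge2$ and $\nu=ck^{-3}$.

The quantity $\norm{\bv}\sin\theta_{\bw_i,\bv}$ is the norm of a projection of $\bv$, so $s_i\ge-k\nu$. The two teacher functions differ by at most $k\nu$ in $L^2$, so $\norm{\bg_i}\le2\pi k\nu$. Lemma~\ref{lem:defect} and \eqref{eq:loss}, applied to the orthonormal teacher with $\epsilon=2\pi k\nu$, give $E_D+\norm{\br}^2\lesssim c$.

Let $\bz_i\in\{\pm\bv_1,\ldots,\pm\bv_k\}$ be nearest to $\bu_i$, at angle $\gamma_i\le\pi/2$. For $|t|\le\cos\gamma_i$ we have $D(t)\le t^2/(1+\sin\gamma_i)$, and hence $\omega_D(\bu_i)\ge\frac12\sin\gamma_i$. For small $c$, the bound on $E_D$ thus gives
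\[
n=k,\qquad\norm\eta^2\lesssim c,\qquad\sum_i\gamma_i\lesssim c,\qquad\max_{i\ne j}t_{ij}^2\lesssim c .
\]
So the $\bz_i$ lie on distinct axes, and we may relabel to get $\bz_i=\pm\bv_i$. Moreover,
\[
\Big\|\sum_i(\bz_i-\bv_i)\Big\|\le\norm{\br}+\norm\eta+\sum_ia_i\gamma_i\lesssim\sqrt c,
\]
so all the signs are positive. Let $\bd_i=\bw_i-\tilde\bv_i$, $\bd=(\bd_1,\ldots,\bd_k)$ and $\theta_i=\theta_{\bw_i,\tilde\bv_i}$. Then $\theta_i\lesssim\norm{\bd_i}$ and $\sum_i\theta_i\lesssim c$.

We finish with a linearization of the kind used in \cite{ZGJ}. Let $\rho=f-\tilde f_*$ be the residual, and put
\[
L_1(\bx)=\sum_i\mathbf 1_{\bw_i\cdot\bx>0}\,\bd_i\cdot\bx,\qquad L_2(\bx)=\sum_i\mathbf 1_{\tilde\bv_i\cdot\bx>0}\,\bd_i\cdot\bx .
\]
The $i$-th summand of $\rho-L_1$ or $\rho-L_2$ is supported on the double wedge where the two indicators differ, which has probability $\theta_i/\pi$. There it is at most $O(\theta_i)$ times the length of the projection of $\bx$ onto the span of $\bw_i,\tilde\bv_i$. Hence
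\[
\norm{\rho-L_1}_{L^2}+\norm{\rho-L_2}_{L^2}\lesssim\sum_i\theta_i^{3/2}\le\Big(\sum_i\theta_i\Big)^{1/2}\Big(\sum_i\theta_i^2\Big)^{1/2}\lesssim\sqrt c\,\norm{\bd}.
\]
Criticality gives $\E[\rho L_1]=0$, so $\norm\rho_{L^2}\le\norm{\rho-L_1}_{L^2}$. It follows that $\E L_2^2\lesssim c\norm{\bd}^2$.

On the other hand, $\E L_2^2=\bd^\top\nabla^2\tilde F(\tilde\bv)\bd$. Each block of $\nabla^2\tilde F(\tilde\bv)$ is within $O(\nu)$, in operator norm, of the corresponding block of $\nabla^2F(\bv)$. By \cite[Theorem~2]{SYS}, $\nabla^2F(\bv)\succeq(\frac14-\frac1{2\pi})I$. Thus $\E L_2^2\ge(\frac14-\frac1{2\pi}-O(k\nu))\norm{\bd}^2$. For small $c$, the two bounds force $\bd=0$.\qed

\section{Proofs from Section~\ref{sec:norm}}\label{app:norm}

\subsection{Proof of Theorem~\ref{thm:norm}}

We begin by expanding the contribution of the teacher around its nearest axis.

\begin{lemma}\label{lem:taylor}
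Let $\bu$ be a unit vector, let $\bz\in\{\pm\bv_1,\ldots,\pm\bv_k\}$ be nearest to it, and put $\by=\bu-\bz$. Let $\bu^\perp$ be the component of $\bu$ orthogonal to all the $\bv_l$, and let $\omega(\bu)=\omega_P(\bu)-\frac12\norm{\bu^\perp}^2$. Then
\begin{gather}
\omega(\bu)\gtrsim\norm{\by}^2,\qquad\omega(\bu)=\tfrac\kappa2\norm{\by}^2-\tfrac13\norm{\by}^3+O(\norm{\by}^4),\label{eq:omega}\\
\big(\tfrac\pi2-\omega_D(\bu)\big)\bu-\sum_l\arcsin(\bu\cdot\bv_l)\bv_l=(\kappa-\norm{\by})\by+\bu^\perp+O(\norm{\by}^2)\,\bu+O(\norm{\by}^3).\label{eq:force}
\end{gather}
In \eqref{eq:force}, the first error term is a scalar multiple of $\bu$.
\end{lemma}

\begin{proof}
Let $\gamma=\theta_{\bu,\bz}\le\pi/2$, so that $\norm{\by}=2\sin(\gamma/2)=\gamma+O(\gamma^3)$. Since $P(t)-t^2/2\le(\kappa-\frac12)t^4$ and $\kappa>\frac12$,
\[
\omega(\bu)\ge(\kappa-\tfrac12)\Big(1-\sum_l(\bu\cdot\bv_l)^4\Big)\ge(\kappa-\tfrac12)\sin^2\gamma\gtrsim\norm{\by}^2 .
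\]
The coordinates $\bu\cdot\bv_l$ with $\bv_l\ne\pm\bz$ have squares summing to $\sin^2\gamma-\norm{\bu^\perp}^2$. Apply $P(t)=t^2/2+O(t^4)$ to them, and use
\[
P(\cos\gamma)=\sin\gamma+(\tfrac\pi2-\gamma)\cos\gamma-1=\kappa-\tfrac\pi4\gamma^2+\tfrac13\gamma^3+O(\gamma^4).
\]
This gives \eqref{eq:omega}. In the same way, $\omega_D(\bu)=\gamma+O(\gamma^2)$ and
\[
\sum_l\arcsin(\bu\cdot\bv_l)\bv_l=(\tfrac\pi2-\gamma-\cos\gamma)\bz+\bu-\bu^\perp+O(\gamma^3).
\]
Substituting $\bz=\bu-\by$ and $\frac\pi2-\gamma-\cos\gamma=\kappa-\gamma+O(\gamma^2)$ gives \eqref{eq:force}.
\end{proof}

If $F(\bw)=0$, then $M=k$, by \eqref{eq:even} applied to the nonzero neurons. Local minima of positive loss are critical points by Theorem~\ref{thm:main}. So let $\bw$ be a critical point with $n\le k$ and $\Delta\ge0$. We must show that $F(\bw)=0$ when $k$ is large. Below, $o(\cdot)$ refers to $k\to\infty$, uniformly in $n$, $d$ and $\bw$.

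\paragraph{Step 1: two expressions for one quantity.} By \eqref{eq:radial},
\[
S:=(M+\kappa)\Delta+E_P=-\tfrac\pi2\,\mm\cdot\br .
\]
We have $0\le\Delta\le S/k$, and $\Delta\le1.08$ by Lemma~\ref{lem:crude}. By \eqref{eq:loss}, $\norm{\br}^2\lesssim F\lesssim S$, so it suffices to prove that $S=0$. From $\mm\cdot\br\le0$ we get $\norm{\mm}\le\sqrt k$, and hence $S\lesssim k$. Also
\[
\norm{\mm}^2=k+2\mm\cdot\br-\norm{\br}^2=k+O(S),\qquad Q=k+2\Delta+\norm\eta^2+k-n=k+O(S).
\]
Define $\bz_i,\by_i$ from $\bu_i$ as in Lemma~\ref{lem:taylor}. Let $T$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\sqrt{a_ia_j}\,t_{ij}$. The definition of $E_P$ gives
\begin{equation}\label{eq:lower}
S\ge\kappa\big(\norm\eta^2+k-n\big)+\tfrac12\norm T_F^2+\sum_ia_i\omega(\bu_i).
\end{equation}
In particular, $\sum_ia_i\norm{\by_i}^2\lesssim S$. Set
\[
p_i=\bu_i\cdot\mm,\qquad\xi_i=p_i-a_i=\sum_{j\ne i}a_jt_{ij},\qquad\beta=\max_i(1+a_i+|p_i|)\lesssim\sqrt k,
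\]
and let $\bh=\frac1M\sum_ia_i\by_i$ and $\be=(\sqrt{a_i/M})_{i\le n}$. Then $\norm{\be}=1$, $\norm{\bh}^2\lesssim S/k$, and $\norm{T\be}^2=\frac1M\sum_ia_i\xi_i^2\lesssim S$.

The equation $\bg_i=0$ can be written as
\begin{align*}
-\tfrac\pi2\br={}&(\Delta+\kappa\eta_i)\bu_i+\big(\tfrac\pi2-\omega_D(\bu_i)\big)\bu_i-\sum_l\arcsin(\bu_i\cdot\bv_l)\bv_l\\
&+\sum_{j\ne i}a_j\big(\arcsin(t_{ij})\bu_j-D(t_{ij})\bu_i\big).
\end{align*}
Taking the inner product with $\mm$, and using \eqref{eq:force} and $\bu_i^\perp\cdot\mm=\bu_i^\perp\cdot\br$, we get
\begin{equation}\label{eq:each}
\begin{aligned}
S={}&(\Delta+\kappa\eta_i)p_i+(\kappa-\norm{\by_i})\,\by_i\cdot\mm+\bu_i^\perp\cdot\br+\sum_{j\ne i}a_jt_{ij}p_j\\
&+O\Big(\beta\norm{\by_i}^2+\beta\sum_{j\ne i}a_jt_{ij}^2+\sqrt k\,\norm{\by_i}^3\Big).
\end{aligned}
\end{equation}
We multiply by $a_i$ and sum over $i$. The terms $\Delta\sum_ia_ip_i=\Delta\norm{\mm}^2$ and $\sum_ia_i\bu_i^\perp\cdot\br=\norm{\br^\perp}^2$ are $O(S)$. Next,
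\[
\sum_{i\ne j}a_ia_jt_{ij}p_j=\sum_ja_j\xi_j^2+\sum_ja_j\xi_j+\sum_ja_j\eta_j\xi_j,\qquad
\sum_ia_i\eta_ip_i=\sum_ia_i\eta_i\xi_i+\sum_ia_i^2\eta_i .
\]
Here $\sum_ja_j\xi_j=\norm{\mm}^2-Q=O(S)$. Since $\sum_i\eta_i=\Delta+k-n=O(S)$, we have $\sum_ia_i^2\eta_i=\sum_i\eta_i+\sum_i(a_i+1)\eta_i^2=O(\beta S)$. Finally, using Cauchy--Schwarz where $a_i\le2$ and $a_i\le2\eta_i$ elsewhere, we get $\sum_ia_i|\eta_i\xi_i|\lesssim\norm\eta\sqrt{kS}+\beta S$. Dividing by $M$ gives
\begin{equation}\label{eq:fine}
S=\norm{T\be}^2+\kappa\,\bh\cdot\mm-\frac1M\sum_ia_i\norm{\by_i}\,\by_i\cdot\mm
+O\Big(\frac{\beta S}k+\frac{\norm\eta\sqrt S+\sum_ia_i\norm{\by_i}^3}{\sqrt k}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:coarse}
S=\norm{T\be}^2+\kappa\,\bh\cdot\mm+O(S/\sqrt k).
\end{equation}

\paragraph{Step 2: $S$ is bounded.} The matrix $\Gamma=T+\operatorname{diag}(a_i)$ is a Gram matrix, and $\be^\top\Gamma\be=\norm{\mm}^2/M\le1$. Hence $\norm{\Gamma\be}^2\le\norm\Gamma_{\rm op}\lesssim1+\sqrt S$. Also $\norm{\operatorname{diag}(a_i)\be}^2\le(Q/M)\max_ia_i\lesssim1+\sqrt S$, and $|\bh\cdot\mm|\lesssim\sqrt S$. So \eqref{eq:coarse} gives $S\lesssim1+\sqrt S+S/\sqrt k$. For large $k$ we conclude that $S\lesssim1$, and therefore $\max_ia_i\lesssim1$.

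Call $i$ exceptional if $a_i<\frac12$, or $\norm{\by_i}>\frac1{10}$, or $|t_{ij}|>\frac12$ for some $j\ne i$ with $a_j\ge\frac12$. By \eqref{eq:lower} there are $O(S)$ exceptional indices. For the remaining indices, the $\bz_i$ lie on distinct axes. Thus only $O(S+S^2)=O(S)$ pairs $i\ne j$ have $\bz_i\cdot\bz_j\ne0$, and $\norm{\sum_ia_i\bz_i}^2=Q+O(S)=\norm{\mm}^2+O(S)$. Since $\sum_ia_i\bz_i=\mm-M\bh$, this means that
\begin{equation}\label{eq:hm}
\bh\cdot\mm=\tfrac12M\norm{\bh}^2+O(S/k).
\end{equation}

\paragraph{Step 3: the student is close to the teacher, up to signs.} There is an absolute $c_1>0$ such that, for large $k$ and every $i$,
\begin{equation}\label{eq:support}
\omega(\bu_i)\ge\kappa\,\by_i\cdot\bh-\tfrac\kappa2\norm{\bh}^2+c_1\norm{\by_i-\bh}^2-O(\norm{\bh}^3).
\end{equation}
Indeed, recall that $\norm{\bh}\lesssim k^{-1/2}$. If $\norm{\by_i}$ is below a small absolute constant, \eqref{eq:support} follows from the expansion in \eqref{eq:omega} and from $\norm{\by_i}^3\le4\norm{\bh}^3+4\norm{\by_i-\bh}^3$. Otherwise $\omega(\bu_i)\gtrsim1$, while the right side is at most $4c_1+O(k^{-1/2})$.

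Let $T'=(I-\be\be^\top)T(I-\be\be^\top)$. As $\be^\top T\be=\frac1M\sum_ia_i\xi_i=O(S/k)$,
\begin{equation}\label{eq:T}
\tfrac12\norm T_F^2=\norm{T\be}^2+\tfrac12\norm{T'}_F^2-O(S^2/k^2).
\end{equation}
Insert \eqref{eq:support} and \eqref{eq:T} into \eqref{eq:lower}, and compare with \eqref{eq:coarse} and \eqref{eq:hm}. The leading terms $\norm{T\be}^2+\frac\kappa2M\norm{\bh}^2$ cancel, leaving
\begin{equation}\label{eq:rigid}
\norm\eta^2+(k-n)+\norm{T'}_F^2+\sum_ia_i\norm{\by_i-\bh}^2\lesssim S/\sqrt k .
\end{equation}
The entries of $T-T'$ are $O(k^{-1/2})$. It follows that $n=k$, and that $|\eta_i|$, $\norm{\by_i}$ and $|t_{ij}|$ for $i\ne j$ are all $O(k^{-1/4})$. We may therefore relabel so that $\bz_i=(1-2\chi_i)\bv_i$ with $\chi_i\in\{0,1\}$. Then
\begin{equation}\label{eq:p}
p_i=1-2\chi_i+\bz_i\cdot\br+\by_i\cdot\mm,
\end{equation}
so $\beta\lesssim k^{1/4}$. Let $q=\sum_i\chi_i$ be the number of reversed neurons. From $M\bh=\br+2\sum_i\chi_i\bv_i-\sum_i\eta_i\bz_i$ we get
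\begin{equation}\label{eq:q}
M\norm{\bh}=2\sqrt q+O(\sqrt S).
\end{equation}

\paragraph{Step 4: few neurons are reversed.} By \eqref{eq:rigid}, $\sum_i\norm{\by_i-\bh}^2\lesssim k^{-1/2}$ and $\sum_i\norm{\by_i-\bh}\lesssim k^{1/4}$. Together with $\norm{\bh}\lesssim k^{-1/2}$, these give
\begin{gather*}
\sum_ia_i\norm{\by_i}\by_i=M\norm{\bh}\bh+O(k^{-1/4}),\\
\sum_ia_i\norm{\by_i}^3=M\norm{\bh}^3+O(k^{-3/4}),\qquad
\sum_ia_i\norm{\by_i}^4\lesssim k^{-1}.
\end{gather*}
The error term in \eqref{eq:fine} is now $O(k^{-3/4})$. By \eqref{eq:hm}, that identity becomes
\[
S=\norm{T\be}^2+\tfrac\kappa2M\norm{\bh}^2-\tfrac12M\norm{\bh}^3+O(k^{-3/4}).
\]
On the other hand, \eqref{eq:lower}, \eqref{eq:omega}, \eqref{eq:T} and $\sum_ia_i\norm{\by_i}^2\ge M\norm{\bh}^2$ give
\[
S\ge\norm{T\be}^2+\tfrac\kappa2M\norm{\bh}^2-\tfrac13M\norm{\bh}^3-O(k^{-3/4}).
\]
Hence $M\norm{\bh}^3\lesssim k^{-3/4}$, that is, $\norm{\bh}\lesssim k^{-7/12}$. By \eqref{eq:q}, $q\lesssim k^{5/6}=o(k)$.

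\paragraph{Step 5: no neuron is reversed.} Let $\zeta_i=\by_i\cdot\mm=(\by_i-\bh)\cdot\mm+\bh\cdot\mm$. By \eqref{eq:p}, $\xi_i+2\chi_i=\zeta_i+\bz_i\cdot\br-\eta_i$. So \eqref{eq:hm}, \eqref{eq:rigid} and \eqref{eq:q} imply
\begin{equation}\label{eq:zeta}
\norm\zeta+\norm{\xi+2\chi}\lesssim k^{1/4}\sqrt S+q/\sqrt k .
\end{equation}
Now \eqref{eq:coarse} and \eqref{eq:hm} give
\[
kS\lesssim\norm\xi^2+M^2\norm{\bh}^2+\sqrt k\,S\lesssim q+\sqrt k\,S,
\]
and therefore $S\lesssim q/k$. If $q=0$, then $S=0$, as required.

Suppose that $q\ge1$. Then $S=o(1)$, and the right side of \eqref{eq:zeta} is $o(\sqrt q)$. In particular, $\sum_j(p_j-1)^2=\norm{\xi+\eta}^2\lesssim q$. Sum \eqref{eq:each} over the $q$ reversed neurons. The first three terms on the right contribute at most a constant times
\[
(\Delta\sqrt q+\norm\eta)\sqrt q+\sqrt q\,\norm\zeta+q\norm{\br}=o(q),
\]
and the error terms contribute $O(\sqrt k\,S)=o(q)$. The fourth term contributes
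\[
\chi\cdot\xi+\sum_i\chi_i\sum_{j\ne i}a_jt_{ij}(p_j-1)=-2q+o(q)+O(q\norm T_F)=-2q+o(q).
\]
Thus $0\le qS=-2q+o(q)$, which is impossible for large $k$.\qed

\subsection{Proofs of Corollary~\ref{cor:sharp} and Proposition~\ref{prop:norm}}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $k\ge k_0$ and $\epsilon=2\pi\Lambda(\bw)$. By Theorem~\ref{thm:norm}, \eqref{eq:trace} and \eqref{eq:longest}, we have $-2\epsilon\le\Delta\le0$. Since $|\Delta|\le k$, this gives $\Delta^2\le2k\epsilon$. By \eqref{eq:sums}, $E_D\le|\Delta|+\epsilon M\le2k\epsilon$. So \eqref{eq:loss} gives $4\pi F\le18k\epsilon$, which is the first claim. Theorem~\ref{thm:main} covers $k<k_0$.

For optimality, take $n=1$ and let $\bw$ minimize $F$. It is a critical point by Theorem~\ref{thm:main}. The equation $\bu_1\cdot\bg_1=0$ reads
\[
\pi a_1=\sum_l\Big(1+P(\bu_1\cdot\bv_l)+\tfrac\pi2\,\bu_1\cdot\bv_l\Big)=k+O(\sqrt k).
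\]
Hence $4\pi F\ge\Delta^2\gtrsim k^2$ for large $k$. The formula for $H_1'$ gives $\Lambda(\bw)\le k/\pi$, so $\Lambda(\bw)\lesssim F(\bw)/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
The claim is trivial at the origin. At any other local minimum, deleting the zero neurons leaves a critical point with the same sum of norms. Now apply Lemma~\ref{lem:crude} with $\epsilon=0$, and note that $(\pi-1)/2<1.08$.
\end{proof}

\end{document}
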